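# Optimal Robust Learning under Byzantine Faults That Move in Every Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning can withstand a fixed minority of Byzantine workers by following each worker over time. Much less is known when the $f$ faulty workers among $m$ are chosen afresh in each of $T$ rounds. Under a variance bound $\sigma^2$, standard rules estimate a mean to within $\sigma\sqrt{f/m}$. Karimireddy, He and Jaggi proved this optimal when $f\gtrsim\log T$, a condition that every fixed system eventually violates. We determine the minimax error for all $T$, in every dimension, up to absolute constants when $f\le m/3$. If the faulty workers see the current honest reports, the error is $\sigma f/\sqrt{m\min(m,f+\log T)}$, so the true floor is $\sigma f/m$. If they see only earlier rounds, there is no floor: the error passes through three regimes and finally decays as $\sigma\sqrt{f/m}\,T^{-1/(4f+2)}$. The optimal estimators use products of reports from distinct workers, an idea adapted from the bipower loss for learning with jumps. We deduce corresponding results for stochastic optimization.

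## 1 Introduction

Distributed stochastic optimization is a standard way to train models that exceed the capacity of one machine. In each round, a server announces a parameter and $m$ workers report stochastic gradients. Up to $f$ of the workers may be Byzantine, meaning that their reports are arbitrary. The basic statistical task of the server is to recover the mean of the honest reports, since this determines how accurately the model can be trained.

When the faulty set is fixed, good methods are available. Robust aggregation limits the damage within a round (Blanchard et al., 2017; Chen et al., 2017; Yin et al., 2018), and the best rules have error of order $\sigma\sqrt{f/m}$ under a variance bound $\sigma^2$ (Karimireddy et al., 2021; Allouah et al., 2023). The remaining error can be driven to zero by accumulating the reports of each worker (Alistarh et al., 2018; Karimireddy et al., 2021).

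This remedy is lost if faults are intermittent or reports are anonymous. Karimireddy et al. (2021, Theorem II) proved that algorithms which ignore identities then suffer a squared error of order $\sigma^2f/m$. They observed that the same bound applies to all algorithms when the faulty set changes in every round. The result is often quoted as saying that convergence is impossible (Malinovsky et al., 2023; Tupitsa et al., 2023). However, it assumes $f\ge4(1+\log T)$, a restriction noted by Dorfman et al. (2024). It therefore leaves open whether a given system can converge as $T\to\infty$, and how small its error can be.

We answer both questions by finding the minimax error for every $T$. The answer depends on what the adversary sees. An *omniscient* adversary reads the current honest reports. It does prevent convergence, but the floor is $\sigma f/m$, and it is approached at a logarithmic rate. A *blind* adversary knows the distribution and the whole past but not the current honest reports, as in a system with private channels. It cannot prevent convergence for any $f<m/2$. This is so even though the attack of Karimireddy et al. is blind, and non-omniscient attacks defeat common aggregation rules (Baruch et al., 2019).

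Our starting point is the work of Jiang et al. (2024) on estimating value functions from paths with jumps. They replace a squared temporal difference by a product of non-overlapping absolute differences, because a jump can enter only one factor. This turns the bipower variation of Barndorff-Nielsen and Shephard (2004) into a loss function; see Barndorff-Nielsen et al. (2006) for products of more factors. In our problem, faults can enter at most $f$ factors of a product taken over distinct workers. Long products of positive factors dilute their effect, which is optimal against an omniscient adversary. Signed products of more than $f$ residuals cancel their effect exactly, which leads to the optimal rate against a blind one.

Earlier work on moving faults treats different regimes. Dorfman et al. (2024) obtain convergence under bounded noise when identities change in a sublinear number of rounds. Chen et al. (2017) allow arbitrary changes, but their accuracy comes from the size of the local data sets. In learning from untrusted batches (Qiao and Valiant, 2018), whole batches are corrupted, whereas we have a budget inside each batch. Our tools also have precedents. Products that vanish when one factor is valid appear in Arora and Ge (2011) for structured noise and in Sun et al. (2023) for invalid instruments. Exponents of the form $1/(4f+2)$ arise from moment matching in finite mixtures (Heinrich and Kahn, 2018).

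Section 2 defines the model, and Section 3 gives the estimators and the main theorems. Section 4 works out the case of three workers. Section 5 applies the results to optimization, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Model Setup

Fix integers $1\le f<m/2$ and $T\ge1$, and write
$$k=2f+1,\qquad \delta=\frac km,\qquad \kappa=\frac{m}{m-2f}.$$
Thus $2f/m<\delta\le\min(1,3f/m)$, and $\kappa\le3$ when $f\le m/3$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

In round $t$, worker $j$ has a clean sample $X_{tj}\in\mathbb R^d$, and the server receives $Y_{tj}$. Both are adapted to a filtration $(\mathcal F_t)$, and $\mathcal F_0$ contains the adversary's randomness.

**Assumption 1.** The samples $X_{t1},\dots,X_{tm}$ are independent of $\mathcal F_{t-1}$ and i.i.d. with an unknown law $P$. This law has mean $\mu$ and satisfies $\mathbb E\|X-\mu\|^2\le\sigma^2$.

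The server knows $f$ and $\sigma$. Each report concerns one fresh sample, so identities may change between any two gradient computations, as in Dorfman et al. (2024, Section 4).

**Assumption 2 (omniscient faults).** For each $t$ there is a set $B_t$ of size $f$ such that $Y_{tj}=X_{tj}$ for $j\notin B_t$.

Under Assumption 2, the faulty set and its reports may depend on $P$ and on all samples up to and including round $t$.

**Assumption 3 (blind faults).** Assumption 2 holds, and $B_t$ and $(Y_{tj})_{j\in B_t}$ are $\mathcal F_{t-1}$-measurable.

Letting blind workers use their own samples changes nothing, since the adversary can simulate them.

Let $R_{\rm om}(T)$ be the infimum of those $\varepsilon$ for which some estimator satisfies $\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\le1/4$ for every law and adversary allowed by Assumptions 1 and 2. Define $R_{\rm bl}(T)$ in the same way under Assumptions 1 and 3.

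## 3 Theoretical Analysis of Algorithms

We first reduce the problem to one dimension, and then treat the two adversaries in turn.

### 3.1 Reduction to a Scalar Setting

Let $\tilde\mu$ be the coordinatewise trimmed mean of the first round, with the $f$ largest and $f$ smallest values removed. Its error is of order at most $\sigma\sqrt{\kappa\delta}$, and we use it as the estimator when $T=1$.

Fix vectors $g_1,\dots,g_N$ such that, for all $x\in\mathbb R^d$,
$$\frac1N\sum_l|\langle g_l,x\rangle|\ge\frac{\|x\|}2,\qquad \frac1N\sum_l\langle g_l,x\rangle^2\le2\|x\|^2.\tag{1}$$
A large enough sample of standard Gaussian vectors has these properties, by the uniform law of large numbers on the sphere.

Put $v=500\sqrt\kappa\,\sigma$. For each $l$, apply a scalar rule to the values $\langle g_l,Y_{tj}-\tilde\mu\rangle/v$ from the remaining $n=T-1$ rounds, and call its output $z_l$. Following the $\ell_1$ decoding of Candès and Tao (2005) and Dwork et al. (2007), set
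$$\hat\mu\in\arg\min_x\sum_l|vz_l-\langle g_l,x-\tilde\mu\rangle|.\tag{2}$$
By Lemma 5, it suffices to construct scalar rules for $n$ rounds of real data satisfying
$$\mathbb EX^2\le1,\qquad|\mathbb EX|\le s:=\sqrt\delta.\tag{3}$$

All our rules are built from one family of statistics. Let $e_r$ be the elementary symmetric polynomial of degree $r$, and let $u_r=e_r/\binom mr$ on $\mathbb C^m$. For a function $\varphi$, define the multipower variation
$$U_r[\varphi]=\frac1n\sum_{t=1}^nu_r\big(\varphi(Y_{t1}),\dots,\varphi(Y_{tm})\big).$$
It is the average of all products of $r$ transformed reports from distinct workers in the same round.

### 3.2 Setting with Omniscient Faults

We estimate the means of the positive and negative parts separately, so suppose that the data are nonnegative. Let $\Lambda_n=\min(m,f+\log n)$. For $\ell\ge0$, put
$$\tau_\ell=2^\ell\sqrt{m/\Lambda_n},\qquad\varphi_\ell(y)=\min\{(y-\tau_\ell)_+,\tau_\ell\},\qquad r_\ell=\Big\lfloor\frac{\min(m,\log n)}{4(\ell+1)}\Big\rfloor.$$
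Then $y=\min(y,\tau_0)+\sum_\ell\varphi_\ell(y)$. The first term can safely be averaged. For each higher layer we use a root of a long product:
$$\hat\theta_\ell=\tau_\ell^{-1}\min\big\{U_{r_\ell}[1+\tau_\ell\varphi_\ell]^{1/r_\ell}-1,\ 1\big\},$$
with $\hat\theta_\ell=0$ if $r_\ell=0$. The scalar rule is
$$\hat\theta=U_1[\min(\cdot,\tau_0)]+\sum_{\ell\ge0}\hat\theta_\ell.\tag{4}$$

**Theorem 1.** *Let*
$$\rho_{\rm om}(T)=\frac{f}{\sqrt{m\min(m,\,f+\log T)}}.$$
*For all $d$, $T$ and $1\le f<m/2$,*
$$c\,\sigma\rho_{\rm om}(T)\le R_{\rm om}(T)\le C\sqrt\kappa\,\sigma\rho_{\rm om}(T).$$
*The upper bound is attained by (2) with the rule (4).*

Theorem 1 shows that $\sigma\sqrt{f/m}$ is the right order while $\log T\lesssim f$. The error then falls as $\sigma f/\sqrt{m\log T}$, and it stops at $\sigma f/m$ when $\log T$ reaches $m$.

### 3.3 Setting with Blind Faults

Under Assumption 3, a product of more than $f$ residuals from distinct workers contains an honest factor that is conditionally independent of the others. At the true mean its expectation is therefore zero, whatever the faulty workers report. We build a loss from such products.

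Let $K$ be a sufficiently large absolute constant, and put $h=Ks\,n^{-1/(4f+2)}$. If $h>s$, the rule returns $0$. Otherwise, let $\psi$ be the projection onto $[-1/h,1/h]$, and let $\chi=h\psi^2$. Define the mean-square multipower variation error by
$$\mathrm{MSMVE}(\theta,\nu)=\sum_{r=f+1}^{2f+1}\delta^{-r}\,\big\|U_r[\psi-\theta+\lambda(\chi-\nu)]\big\|^2.\tag{5}$$
Each $U_r[\cdot]$ here is a polynomial in an indeterminate $\lambda$, and the norm is the Euclidean norm of its coefficients. The rule returns the first coordinate of a minimizer over $[-1,1]\times[0,1]$.

The function $\chi$ handles heavy tails. Faulty workers can inflate the variance of the products by sending large values with random signs. These values do not cancel in $\chi$, so they also strengthen the signal against a wrong $\theta$.

A second rule is better when $\delta$ is small and $n$ is moderate. Suppose $m\ge3f$, and now put $h=21\delta+Ks\,n^{-1/(2f+2)}$. Again return $0$ if $h>s$. Otherwise, treat the positive and negative parts separately. For nonnegative data, let $\psi(y)=\min(y,1/h)$, and let $\tilde\theta$ be the trimmed mean of the values $\psi(Y_{1j})$. Return the smallest $\theta$ such that
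$$|\theta-\tilde\theta|\le1000s\quad\text{and}\quad U_{f+1}[\psi-\theta]\le1000^{-k}\,U_{f+1}[\psi-\theta+h],\tag{6}$$
or $\tilde\theta$ if there is none.

**Theorem 2.** *Let*
$$\rho_{\rm bl}(T)=\sqrt\delta\,T^{-1/(2f+2)}+\min\big\{\delta,\ \sqrt\delta\,T^{-1/(4f+2)}\big\}.$$
*For all $d$, $T$ and $1\le f<m/2$,*
$$c\,\sigma\rho_{\rm bl}(T)\le R_{\rm bl}(T)\le C\sqrt\kappa\,\sigma\rho_{\rm bl}(T).$$
*The upper bound is attained by (2), using (5) if $m<3f$, and otherwise whichever of (5) and (6) has the smaller $h$.*

Thus an honest majority and a finite variance suffice for consistency, even if the faulty set changes in every round. No symmetry or parametric form of the noise is needed.

### 3.4 Error Floor Analysis

For $f\le m/3$, Theorem 2 describes three regimes.

| Number of rounds | Order of $R_{\rm bl}(T)/\sigma$ |
|---|---|
| $T\le\delta^{-(f+1)}$ | $\sqrt\delta\,T^{-1/(2f+2)}$ |
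| $\delta^{-(f+1)}\le T\le\delta^{-(2f+1)}$ | $\delta$ |
| $T\ge\delta^{-(2f+1)}$ | $\sqrt\delta\,T^{-1/(4f+2)}$ |

The level $\sigma\delta$ is a permanent floor under omniscient faults and only a plateau under blind faults. When $\log T\lesssim f$, both theorems recover the order found by Karimireddy et al. (2021).

Our estimators are invariant under permutations of the reports within each round. Each attack in our lower bounds is a uniformly random relabelling of an attack by workers $1,\dots,f$. Hence the two theorems also give the minimax errors of permutation-invariant estimators when the faulty set is fixed.

## 4 Example Study

Take $m=3$ and $f=1$, and ignore clipping. Suppose that the faulty worker sends a constant $a$, and write $D=\mu-\theta$ and $b=a-\theta$. Then
$$\mathbb Eu_2(Y-\theta)=\frac{D(D+2b)}3,\qquad\mathbb Eu_3(Y-\theta)=D^2b.$$
Both vanish exactly when $\theta=\mu$. The adversary can cancel the bipower term at a wrong $\theta$ by choosing $b=-D/2$, but the third-order term is then $-D^3/2$. Comparing this with sampling noise of order $T^{-1/2}$ explains the rate $T^{-1/6}$.

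For the matching attack, let the honest workers send signs with mean $\varepsilon$, where $|\varepsilon|\le1/4$. Let a randomly placed faulty worker send an independent sign with mean $-2\varepsilon$. Relative to the uniform law, one round has density
$$1-3\varepsilon^2u_2(y)-2\varepsilon^3y_1y_2y_3.$$
The sign of $\varepsilon$ appears only in the last term.

A faulty worker who sees the honest signs $y_1,y_2$ can remove that term. It sends a sign with conditional mean
$$-2\varepsilon+\frac{2\varepsilon^3}{(1-\varepsilon^2)^2}(y_1-\varepsilon)(y_2-\varepsilon).$$
The density becomes $1-3\varepsilon^2u_2(y)$, and no number of rounds distinguishes $\varepsilon$ from $-\varepsilon$.

## 5 Application to Stochastic Optimization

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and let $\Delta=F(x_0)-\inf F<\infty$. In each round the server announces a point. Given the past, the clean samples are i.i.d. unbiased gradients at that point, with variance at most $\sigma^2$.

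Our algorithm holds each iterate for several blocks of rounds and applies (2) to each block. It combines the results into one estimate $\hat g$ by the median device of Nemirovski and Yudin (1983), and updates $x\leftarrow x-\hat g/L$. Below, $\rho$ is $\rho_{\rm om}$ or $\rho_{\rm bl}$, according to the adversary.

**Corollary 3.**

*(a) Let $N\ge1$, $J=\lceil8\log(4N)\rceil$ and $n=\lfloor T/(NJ)\rfloor\ge1$. With $N$ steps of $J$ blocks each, with probability at least $3/4$,*
$$\frac1N\sum_{i=0}^{N-1}\|\nabla F(x_i)\|^2\le\frac{2L\Delta}N+C\kappa\sigma^2\rho(n)^2.$$

*(b) Let $F$ be $\omega$-strongly convex, and put $\Gamma=L/\omega$ and $N=\lfloor(T/32)^{1/3}\rfloor$. There is a schedule of at most $T$ rounds for which, with probability at least $3/4$,*
$$F(x_N)-\inf F\le e^{-N/\Gamma}\Delta+C\kappa\Gamma^3\sigma^2\rho(T)^2/\omega.$$

*(c) Every algorithm has $F(\hat x)-\inf F\ge c\sigma^2\rho(T)^2/\omega$ with probability at least $3/8$ on some instance with $\Gamma=1$ and $\Delta\le\sigma^2/\omega$.*

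Under blind faults, taking $N$ of order $\sqrt T$ in (a) gives a permutation-invariant method that converges to stationarity. For bounded $\Gamma$ and $\kappa$, parts (b) and (c) match apart from the initialization term. In particular, the limiting excess risk under omniscient faults is of order $\sigma^2f^2/(\omega m^2)$.

## 6 Conclusion

We have determined the cost of Byzantine faults that move in every round. Omniscient faults leave an error of order $\sigma f/m$, while blind faults permit convergence at the optimal rate $T^{-1/(4f+2)}$. In both cases, products over distinct workers exploit the fact that the fault budget holds within each round.

Our bounds leave a factor $\sqrt\kappa$ as $f/m$ approaches $1/2$. We do not claim that the nonconvex rate or the dependence on the condition number is optimal. The constants have not been tuned, and a substantial gain over one-round aggregation requires a number of rounds exponential in $f$. The lower bounds show that this last limitation applies to every method.

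## Appendix A: Proofs

We begin with elementary facts. For $0\le r\le k$ and a scalar $z$ added to every coordinate,
$$\delta^{-r}\le\binom mr\le e^k\delta^{-r},\qquad u_r(x+z)=\sum_{l=0}^r\binom rlz^{r-l}u_l(x).\tag{7}$$
Both rates satisfy
$$\rho(T/a)^2\le a\,\rho(T)^2\qquad(1\le a\le T).\tag{8}$$

The lower bounds use Le Cam's two-point method. Suppose that two instances produce i.i.d. rounds with laws $Q_0$ and $Q_1$, and that $T\cdot\mathrm{TV}(Q_0,Q_1)\le1/4$ or $T\cdot\chi^2(Q_1\|Q_0)\le1/8$. Then the transcripts are within $1/4$ in total variation, by Pinsker's inequality in the second case. So on one of the instances, any estimator errs by at least half the distance between the means with probability at least $3/8$. Scalar instances embed in every dimension.

The first two lemmas justify Section 3.1. The first is a version of the known bound for trimmed means (Allouah et al., 2023).

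**Lemma 4.** *Under Assumptions 1 and 2, $\mathbb E\|\tilde\mu-\mu\|^2\le6\kappa\delta\sigma^2$.*

*Proof.* It suffices to treat one coordinate, with centred clean values $\xi_j$. Changing $f$ values moves each order statistic by at most $f$ ranks. Hence the error lies between the averages of the $m-2f$ smallest and the $m-2f$ largest $\xi_j$. For $|S|=m-2f$,
$$\Big|\sum_{j\in S}\xi_j\Big|\le\min\Big\{\Big|\sum_j\xi_j\Big|+\Big(2f\sum_j\xi_j^2\Big)^{1/2},\ \Big((m-2f)\sum_j\xi_j^2\Big)^{1/2}\Big\}.$$
The mean squared error is therefore at most $\kappa\min(2\kappa\delta,1)$ times the variance. Finally, either $\kappa\le3$ or $\delta>2/3$. ∎

**Lemma 5.** *Suppose that, under (3), a scalar rule has error at most $\varepsilon$ with probability at least $1-10^{-4}$ against every adversary of a given type. Against that type, (2) satisfies $\|\hat\mu-\mu\|\le10v\varepsilon$ with probability at least $0.97$.*

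*Proof.* With probability at least $0.99$, we have $\|\tilde\mu-\mu\|^2\le600\kappa\delta\sigma^2$. Condition on $\mathcal F_1$ and on this event. By (1), the numbers
$$\mathbb E\langle g_l,X-\mu\rangle^2+\delta^{-1}\langle g_l,\mu-\tilde\mu\rangle^2$$
have average at most $1202\kappa\sigma^2$. At most $N/200$ of them exceed $v^2$, and (3) holds in every other direction. By Markov's inequality, with probability at least $0.98$ the rule fails in at most $N/200$ of those directions.

Thus the set $I$ of indices with $|vz_l-\langle g_l,\mu-\tilde\mu\rangle|>v\varepsilon$ has size at most $N/100$. Put $x=\hat\mu-\mu$, and compare the objective in (2) at $\hat\mu$ and at $\mu$. By (1) and Cauchy–Schwarz,
$$0\ge\sum_l|\langle g_l,x\rangle|-2\sum_{l\in I}|\langle g_l,x\rangle|-2Nv\varepsilon\ge N\Big(\frac12-\frac{\sqrt2}5\Big)\|x\|-2Nv\varepsilon.$$
This gives $\|x\|\le10v\varepsilon$. ∎

The next two lemmas control signed products under blind faults.

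**Lemma 6.** *Let $|B|=f$. Let $Z_j$ be complex constants for $j\in B$, and independent centred complex variables with $\mathbb E|Z_j|^2\le w^2$ for $j\notin B$. Then $\mathbb Eu_r(Z)=0$ for $r>f$. For all $r\le k$,*
$$\mathbb E|u_r(Z)|^2\le4^k(\delta w^2)^r\prod_{j\in B}\big(1+\delta|Z_j|^2/w^2\big).$$

*Proof.* Write $e_r(Z)=\sum_{l\le\min(f,r)}e_l(Z_B)e_{r-l}(Z_{B^c})$. The terms are orthogonal, and those with $l<r$ are centred. By Cauchy–Schwarz and (7),
$$|e_l(Z_B)|^2\le2^fe_l(|Z_B|^2),\qquad\mathbb E|e_{r-l}(Z_{B^c})|^2\le e^k(w^2/\delta)^{r-l}.$$
Sum over $l$, multiply by $\binom mr^{-2}\le\delta^{2r}$, and use $2^fe^k\le4^k$. ∎

**Lemma 7.** *Let $\xi_t$ be martingale differences in a Hilbert space, with $\mathbb E(\|\xi_t\|^2\mid\mathcal F_{t-1})\le bG_t$ for predictable $G_t\ge1$. Put $G=n^{-1}\sum_{t\le n}G_t$. Then*
$$\mathbb E\Big[G^{-2}\Big\|\frac1n\sum_{t\le n}\xi_t\Big\|^2\Big]\le\frac{4b}n.$$

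*Proof.* On $\{2^i\le G<2^{i+1}\}$, the sum equals $\sum_t\xi_t\mathbf 1\{G_1+\dots+G_t<2^{i+1}n\}$. The indicators are predictable, so this has second moment at most $2^{i+1}nb$. Divide by $4^in^2$ and sum over $i\ge0$. ∎

We also need three facts about polynomials. The first is a quantitative form of two-point Hermite interpolation.

**Lemma 8.** *If $D\ne0$ and $p(z)=\sum_{i\le k}a_iz^i=\sum_{i\le k}b_i(z-D)^i$, then*
$$\sum_{i\le k}|a_i||D|^i\le4^k\sum_{i\le f}(|a_i|+|b_i|)|D|^i.$$

*Proof.* Rescale so that $D=1$. Put $p_0(z)=\sum_{i\le f}a_iz^i$ and $p_1(w)=\sum_{i\le f}b_iw^i$, and write $p=p_0+z^{f+1}q$ with $\deg q\le f$. Then
$$q(1+w)\equiv(1+w)^{-f-1}\big(p_1(w)-p_0(1+w)\big)\pmod{w^{f+1}}.$$
A unit shift multiplies the $\ell_1$ coefficient norm of a polynomial of degree at most $f$ by at most $2^f$. The first $f+1$ coefficients of $(1+w)^{-f-1}$ have absolute sum $\binom{2f+1}f\le4^f$. Hence $\|q\|_1\le16^f(\|p_0\|_1+\|p_1\|_1)$, and $1+16^f\le4^k$. ∎

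**Lemma 9.** *Let $m\ge3f$, $|B|=f$, $\theta\in[0,1]$ and $D\ge21\delta$. Put $x_j=D$ for $j\notin B$, and $x_j=D-\theta+a_j$ with $a_j\ge0$ for $j\in B$. Then*
$$17^{-k}\le\frac{u_{f+1}(x)}{D\prod_{j\in B}(D+\delta a_j)}\le5^k.$$

*Proof.* By (7), $u_{f+1}(x)\le e^kD\prod_B(D+\delta|x_j|)$. Each factor in the product is at most $3(D+\delta a_j)$, and $e^k3^f\le5^k$. This proves the upper bound.

For the lower bound, put $\eta=\theta-D\le1$ and fix $0\le g\le f$. Let $b_i$ be the coefficient of $z^i$ in $(1+Dz)^{m-f}(1-\eta z)^g$. We claim that
$$b_i\ge(mD/6)^i/i!\qquad(i\le g+1).\tag{9}$$
If $\eta\le0$, this follows from $b_i\ge\binom{m-f}iD^i$ and $m-2f\ge m/3$. If $\eta>0$, logarithmic differentiation gives, with $b_{-1}=0$,
$$(i+1)b_{i+1}=\big[(m-f-i)D-(g-i)\eta\big]b_i-(m-f+g-i+1)D\eta\,b_{i-1}.$$
Suppose that $i\le g$, $b_i>0$ and $ib_i\ge(mD/6)b_{i-1}\ge0$, which holds for $i=0$. Since $mD\ge42f$,
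$$(i+1)b_{i+1}\ge(mD/3-7f)b_i\ge(mD/6)b_i.$$
This proves (9) by induction. In particular, $b_{g+1}\ge(D/(6\delta))^{g+1}$.

The coefficient of $\prod_{j\in I}a_j$ in $e_{f+1}(x)$ is $b_{g+1}$ with $g=f-|I|$. Summing over $I\subset B$ gives
$$e_{f+1}(x)\ge(6\delta)^{-f-1}D\prod_B(D+\delta a_j).$$
Divide by $\binom m{f+1}$, and use (7) and $6e<17$. ∎

The last lemma combines the classical integral formula for Padé approximants with Laguerre's method for bounding zeros.

**Lemma 10.** *There is a real polynomial $A(w)=\prod_{j=1}^f(1-\beta_jw)$, with complex $\beta_j$ satisfying $|\beta_j|\le5/\delta$, such that*
$$(1+w)^{m-f}A(w)-(1-w)^{m-f}A(-w)=k\binom mk\int_{-w}^w(u^2-w^2)^f(1+u)^{m-k}\,du.$$

*Proof.* At $u=\pm w$, the derivatives of $(u^2-w^2)^f$ of order below $f$ vanish. For $0\le l\le f$, the derivative of order $2f-l$ equals $(2f-l)!\binom fl(\pm2w)^l$. Repeated integration by parts therefore gives the identity with
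$$A(w)=\sum_{l=0}^f(-1)^la_l(2w)^l(1+w)^{f-l},\qquad a_l=\binom fl\frac{(2f-l)!\,m!}{(2f)!\,(m-l)!}.$$
Thus $\beta_j=2t_j-1$, where the $t_j$ are the zeros of $Q(t)=\sum_l(-1)^la_lt^{f-l}$. Comparing coefficients shows that
$$t(1-t)Q''+(m-f+1-2t)Q'+f(f+1)Q=0.$$

Let $t_1$ be a zero of largest modulus, and suppose that $|t_1|>1$. It is a regular point of this equation, so it is a simple zero. Hence
$$\frac{m-f-1}{t_1-1}-2=\frac{t_1Q''(t_1)}{Q'(t_1)}=2\sum_{j\ge2}\frac1{1-t_j/t_1}.$$
Each summand has real part at least $1/2$, so $|t_1-1|\le(m-f-1)/(f+1)$. In all cases, $|t_j|\le m/(f+1)\le2/\delta$, which gives the bound on $\beta_j$. ∎

We now turn to the theorems. For $T=1$, their upper bounds follow from Lemma 4. For $T\ge2$, by Lemma 5 and (8), it suffices to show that the scalar rule has error at most $C\rho(n)$ with probability at least $1-10^{-4}$.

**Proof of Theorem 1.**

*Upper bound.* Let the data be nonnegative with $\mathbb EX^2\le1$. Write $\Lambda=\Lambda_n$ and $\Lambda'=\min(m,\log n)$. Since $\Lambda\le f+\Lambda'$ and $\sqrt n\ge(1+\log n)/2$,
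$$\min(1,f/\Lambda')\le2f/\Lambda,\qquad n^{-1/2}\le2f/\Lambda.\tag{10}$$
The first term of (4) estimates $\mathbb E\min(X,\tau_0)$ with expected error at most $f\tau_0/m+(mn)^{-1/2}\le3f/\sqrt{m\Lambda}$.

Fix $\ell$ with $r=r_\ell\ge1$, and write $\tau=\tau_\ell$. We have $\theta_\ell:=\mathbb E\varphi_\ell(X)\le\tau\,\mathbb P(X>\tau)\le1/\tau$. So $Z=1+\tau\varphi_\ell(X)$ lies in $[1,1+\tau^2]$, has mean $a\in[1,2]$, and has variance at most $\tau^2$. Also, $r\tau^2/m\le4^\ell$. Let $W=U_r[1+\tau\varphi_\ell]$, and let $W^\circ$ be the same statistic computed from the clean samples.

Take $z\in[1,1+\tau^2]^m$, and let $z'$ omit its $j$th coordinate. Counting extensions of subsets gives $re_r(z')\ge(m-r)e_{r-1}(z')$. Therefore
$$e_r(z)=e_r(z')+z_je_{r-1}(z')\ge(m/r)\,e_{r-1}(z').$$
Changing $z_j$ within its range thus multiplies $e_r(z)$ by at most $1+r\tau^2/m\le e^{2(\ell+1)}$. Applying this in both directions to each faulty report gives
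$$|\log W-\log W^\circ|\le2f(\ell+1).$$

Let $S,S'$ be independent uniform $r$-subsets of the workers. Since $\mathbb P(I\subset S')\le(r/m)^{|I|}$, i.i.d. copies of $Z$ satisfy
$$a^{-2r}\,\mathbb Eu_r(Z_1,\dots,Z_m)^2\le\mathbb E(1+\tau^2)^{|S\cap S'|}\le(1+r\tau^2/m)^r\le\sqrt n.$$
By Chebyshev's inequality, $|W^\circ/a^r-1|\le1/2$ except with probability $4n^{-1/2}$. On this event,
$$|\log(W^{1/r}/a)|\le3f(\ell+1)/r\le24f(\ell+1)^2/\Lambda'.$$
We always have $\tau|\hat\theta_\ell-\theta_\ell|\le\min\{1,2|\log(W^{1/r}/a)|\}$. By (10),
$$\tau_\ell\,\mathbb E|\hat\theta_\ell-\theta_\ell|\le48(\ell+1)^2\min(1,f/\Lambda')+4n^{-1/2}\le C(\ell+1)^2f/\Lambda.$$
This also holds when $r_\ell=0$, because then $\Lambda'<4(\ell+1)$ and $\tau_\ell\theta_\ell\le1$. Summing over $\ell$ bounds the expected error by $Cf/\sqrt{m\Lambda}$. Markov's inequality completes the upper bound.

*Lower bound.* Put $\Lambda=\Lambda_T$, $\eta=1/(24m)$ and $p_l=\Lambda/(4m)+l\eta$ for $0\le l\le f$. Since $f\le\Lambda\le m$, we have $p_l\le\Lambda/(3m)\le1/3$. In one instance, all reports are i.i.d. Bernoulli$(p_f)$. In the other, the clean law is Bernoulli$(p_0)$, and the adversary acts as follows.

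It counts the ones among the $m-f$ honest reports, and then generates its $f$ bits one at a time. At step $l=0,\dots,f-1$, put $b=m-f+l+1$ and $q=p_l$. If the current count is $i$, the next bit is one with probability $\min(\pi_i,1)$, where
$$\pi_i=q+b\int_0^\eta\Big(1+\frac uq\Big)^i\Big(1-\frac u{1-q}\Big)^{b-1-i}du.$$
The workers are labelled by a uniformly random permutation in each round.

Differentiating a binomial tail in its success probability gives
$$\mathbb P\{\mathrm{Bin}(b,q+\eta)\le i\}=\mathbb P\{\mathrm{Bin}(b-1,q)\le i\}-\pi_i\,\mathbb P\{\mathrm{Bin}(b-1,q)=i\}.$$
For $i\le6\Lambda=p_0/\eta$, we have $\pi_i\le1/3+e/24<1$. By induction on $l$, the final count has the same probabilities as $\mathrm{Bin}(m,p_f)$ at every $i\le6\Lambda$.

Both laws of a round are exchangeable, so their total variation distance is at most $\mathbb P\{\mathrm{Bin}(m,p_f)>6\Lambda\}$. This is zero if $\Lambda=m$. Otherwise, Chernoff's bound gives at most $(e/18)^{6\Lambda}\le e^{-6}/T$. Multiply all values by $\sigma\sqrt{m/\Lambda}$. The variances are then at most $\sigma^2$, and the means differ by $\sigma\rho_{\rm om}(T)/24$. ∎

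**Proof of Theorem 2.** The constants $C_1,\dots,C_4$ below do not depend on $K$.

*Upper bound for the rule (5).* If $h>s$, the error is at most $h$ by (3), so assume $h\le s$. Put $\theta_0=\mathbb E\psi(X)$ and $\nu_0=\mathbb E\chi(X)$. Then $|\theta_0-\mathbb EX|\le h$, $|\theta_0|\le1$ and $0\le\nu_0\le h$. Define
$$Z=\psi-\theta_0+\lambda(\chi-\nu_0),\qquad G_t=\prod_{j\in B_t}\big(1+\delta\psi(Y_{tj})^2\big),\qquad G=\frac1n\sum_tG_t.$$

Let $|\lambda|=1$. Since $\chi\le|\psi|$, the variable $Z(X)$ is centred with second moment at most $4$, and $1+\delta|Z|^2/4\le3(1+\delta\psi^2)$ everywhere. Apply Lemma 6 conditionally on $\mathcal F_{t-1}$. For $f<r\le k$, it shows that $s^{-r}u_r(Z(Y_t))$ is a martingale difference with conditional second moment at most $28^kG_t$.

Regard these $f+1$ functions of $\lambda$ as one element of a product of $L^2$ spaces on the unit circle. Parseval's identity, Lemma 7 and Markov's inequality show that, with probability at least $1-10^{-4}$,
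$$\mathrm{MSMVE}(\hat\theta,\hat\nu)^{1/2}\le\mathrm{MSMVE}(\theta_0,\nu_0)^{1/2}\le C_1^kG/\sqrt n.\tag{11}$$

Assume (11), and suppose for a contradiction that $|\hat\theta-\theta_0|\ge2h$. Put
$$D(\lambda)=\theta_0-\hat\theta+\lambda(\nu_0-\hat\nu),$$
so that $\hat Z=Z+D$ is the residual at the minimizer. Take $\varrho=1/4$ if $|\nu_0-\hat\nu|\le2|\theta_0-\hat\theta|$, and $\varrho=1$ otherwise. Then $|D|\ge h$ on the whole circle $|\lambda|=\varrho$.

By (7), for each $\lambda$,
$$U_k[Z+z]=\sum_i\binom kiU_{k-i}[Z]\,z^i=\sum_i\binom kiU_{k-i}[\hat Z]\,(z-D)^i.$$
Apply Lemma 8, keeping only the term $i=k-l$ on its left side. For $0\le l\le f$ and $|\lambda|=\varrho$, this gives
$$|U_l[Z]|\le8^k\sum_{r=f+1}^k\big(|U_r[Z]|+|U_r[\hat Z]|\big)|D|^{l-r}.$$
Since $l<r\le k$ and $h\le s$,
$$|D|^{l-r}\le h^ls^{-r}(s/h)^k=h^ls^{-r}\sqrt n\,K^{-k}.$$

Take root mean squares over $|\lambda|=\varrho$. Those on the right are bounded by the coefficient norms in (11). On the left, the coefficient of $\lambda^l$ is $U_l[\chi-\nu_0]$, and its modulus is at most $4^l$ times the root mean square. Consequently,
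$$|U_l[\chi-\nu_0]|\le(C_2/K)^kh^lG\qquad(0\le l\le f).$$
Using (7), $\nu_0\le h$ and $\chi=h\psi^2$, we obtain $U_l[\psi^2]\le2^f(C_2/K)^kG$ for $l\le f$.

Now expand the product defining $G_t$. All its terms are nonnegative, so enlarging $B_t$ to the set of all workers in each degree gives
$$G\le\sum_{l=0}^f\delta^l\binom mlU_l[\psi^2]\le e^k2^f(C_2/K)^kG.$$
This is impossible when $K>4C_2$. Hence $|\hat\theta-\mathbb EX|\le3h$.

*Upper bound for the rule (6).* Again assume $h\le s$, and consider nonnegative data with $\mathbb EX^2\le1$. Put $r=f+1$, $\theta_0=\mathbb E\psi(X)\in[0,1]$ and $a_{tj}=\psi(Y_{tj})$. By Lemma 4, $|\tilde\theta-\theta_0|\le1000s$ except with probability $2\cdot10^{-5}$. Define
$$M(D)=U_r[\psi-\theta_0+D],\qquad S(D)=\frac1n\sum_tD\prod_{j\in B_t}(D+\delta a_{tj}).$$
Let $\bar M(D)$ be obtained from $M(D)$ by replacing the contribution of each round by its conditional mean. Then $\bar M(0)=0$. By multilinearity and Lemma 9,
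$$17^{-k}S(D)\le\bar M(D)\le5^kS(D)\qquad(D\ge h).$$

This time, put $G_t=\prod_{j\in B_t}(1+\delta a_{tj}/h)$, so that $S(h)=h^rG$. For $0\le a\le1/h$, we have $1+\delta(a-\theta_0)^2\le2(1+\delta a/h)$. Let $V_l$ be $U_l[\psi-\theta_0]$ minus the average of its conditional means. Lemmas 6 and 7 give
$$\max_{l\le r}s^{-l}|V_l|\le C_3^kG/\sqrt n$$
except with probability $10^{-5}$. By (7), for all $0\le D\le2001s$,
$$|M(D)-\bar M(D)|\le C_3^k(D+s)^rG/\sqrt n\le C_4^kK^{-r}S(h)\le10^{-6k}S(h).$$
The last step holds for large $K$ because $r>k/2$. Since $S$ is increasing, it follows that
$$\tfrac12\,17^{-k}S(D)\le M(D)\le2\cdot5^kS(D)\qquad(h\le D\le2001s).$$

In particular, $M(0)\le10^{-6k}S(h)\le1000^{-k}M(h)$, so $\theta_0$ satisfies (6). For $h\le D\le2000s$, the inequality $S(D+h)\le2^rS(D)$ gives
$$M(D+h)\le4\cdot170^kM(D)<1000^kM(D),$$
so $\theta_0-D$ does not satisfy (6). The output therefore lies in $(\theta_0-h,\theta_0]$. Adding the clipping bias and combining the two signs, the error is at most $4h$ with probability at least $1-10^{-4}$.

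For $m\ge3f$, the chosen rule thus has error at most
$$C\min\{s\,n^{-1/(4f+2)},\ \delta+s\,n^{-1/(2f+2)}\}\le C\rho_{\rm bl}(n).$$
For $m<3f$ we have $\delta>2/3$, and (5) alone gives the bound.

*First lower bound.* We adapt the attack of Karimireddy et al. (2021) by adding background noise. Put $x=e^{-6}T^{-1/(2f+2)}$, $p=\delta/2$ and $\gamma=x\delta$. Let a random set $I$ contain each worker independently with probability $\gamma$.

In instance 1, all reports are i.i.d. Bernoulli$(p+\gamma(1-p))$. Equivalently, they are Bernoulli$(p)$ variables with the coordinates in $I$ set to one. In instance 0, the clean law is Bernoulli$(p)$, and the adversary sets the coordinates in $I$ to one only if $|I|\le f$. Its unused workers send independent clean draws. This attack is blind.

Let $\Pi=\mathrm{Bernoulli}(p)^{\otimes m}$ and $w_I(y)=\prod_{j\in I}(y_j/p)$. The two densities relative to $\Pi$ satisfy
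$$q_0\ge\mathbb P(I=\emptyset)\ge e^{-k},\qquad q_1-q_0=H-\mathbb E_\Pi H,\qquad H=\mathbb E_I\big[w_I\mathbf 1\{|I|>f\}\big].$$
For an independent copy $I'$ of $I$,
$$\mathbb E_\Pi H^2\le x^{2f+2}\,\mathbb E\big[x^{-|I|-|I'|}p^{-|I\cap I'|}\big]\le x^{2f+2}\Big(1+\frac{2\gamma}x+\frac{\gamma^2}{x^2p}\Big)^m\le x^{2f+2}e^{4k}.$$
The chi-square divergence is therefore at most $e^{5k}x^{2f+2}\le1/(8T)$. Multiply all values by $\sigma/\sqrt\delta$. The variances are at most $\sigma^2$, and the means differ by at least $\sigma x\sqrt\delta/2$. Hence $R_{\rm bl}(T)\ge c\sigma\sqrt\delta\,T^{-1/(2f+2)}$.

*Second lower bound.* Put $\varepsilon=c_0\min\{\delta,\sqrt\delta\,T^{-1/(2k)}\}$ with $c_0\le1/10$. Let $\alpha_j=-\varepsilon\beta_j$, with $\beta_j$ from Lemma 10, so that $|\alpha_j|\le1/2$.

Define a density on $\{\pm1\}^f$, relative to the uniform law, as a product of factors on disjoint coordinates. Each real $\alpha$ contributes $1+\alpha y$. Each conjugate pair contributes $\mathrm{Re}[(1+\alpha y)(1+\bar\alpha y')]$, whose values are $|1\pm\alpha|^2$ and $1-|\alpha|^2$. The product is a probability density bounded below by $2^{-f}$, and under it $\mathbb E\prod_j(1+zy_j)=A(\varepsilon z)$.

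In instance $+$, the honest workers send signs with mean $\varepsilon$. The faulty workers draw from this density independently of the honest reports, and the labels are uniformly permuted. Instance $-$ reverses all signs. Both attacks are blind. Relative to the uniform law on $\{\pm1\}^m$, the densities satisfy
$$q_\pm\ge2^{-f}(1-\varepsilon)^m\ge2^{-k},\qquad\mathbb E_\pm\prod_{j=1}^m(1+zy_j)=(1\pm\varepsilon z)^{m-f}A(\pm\varepsilon z).$$

Let $d_r$ be the coefficient of $z^r$ in the difference of these two generating functions. Substituting $u=wx$ in Lemma 10 shows that $d_r=0$ for $r<k$. For $r\ge k$, it gives
$$|d_r|\le2k\binom mk\binom{m-k}{r-k}\varepsilon^r\le2k\binom mr(2\varepsilon)^r.$$
By exchangeability, the Walsh expansion of $q_+-q_-$ is $\sum_rd_ru_r$. The $u_r$ are orthogonal under the uniform law, with squared norms $\binom mr^{-1}$. Since $\binom mr\le(e/\delta)^r$ for $r\ge k$, the chi-square divergence is at most
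$$2^k\sum_{r\ge k}d_r^2\binom mr^{-1}\le2^{k+2}k^2\sum_{r\ge k}\Big(\frac{4e\varepsilon^2}\delta\Big)^r\le\Big(\frac{C\varepsilon^2}\delta\Big)^k\le\frac{(Cc_0^2)^k}T.$$
For a small absolute $c_0$, this is at most $1/(8T)$. After multiplication by $\sigma$, the means differ by $2\sigma\varepsilon$. Together with the first lower bound, this proves the theorem. ∎

**Proof of Corollary 3.** At a fixed iterate, run the estimator on $J$ blocks of $n$ rounds. Given the past, each block has error at most $\varepsilon=C\sqrt\kappa\,\sigma\rho(n)$ with probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the blocks succeed except with probability $e^{-J/8}$.

Let $\hat g$ be a block estimate at the centre of a smallest ball containing more than half of the block estimates, among balls with such centres. On the preceding event, this ball has radius at most $2\varepsilon$ and contains a successful estimate. So $\hat g$ has error at most $3\varepsilon$. Smoothness gives
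$$F(x-\hat g/L)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\|\hat g-\nabla F(x)\|^2}{2L}.\tag{12}$$
Part (a) follows by summing (12) and taking a union bound.

For (b), give the $i$th step from the end $16i$ blocks of $\lfloor T/(32i^3)\rfloor$ rounds. This uses at most $T$ rounds, and the total failure probability is at most $\sum_{i\ge1}e^{-2i}<1/4$. By (8), the squared gradient error at that step is at most $C\kappa\sigma^2i^3\rho(T)^2$. Insert $\|\nabla F\|^2\ge2\omega(F-\inf F)$ in (12) and iterate. The bound follows from $\sum_{i\ge1}i^3(1-1/\Gamma)^{i-1}\le6\Gamma^4$.

For (c), take $F(x)=\omega x^2/2-\mu x$ and $x_0=0$. Let the reports at $x$ be $\omega x-Y_{tj}$, where the $Y_{tj}$ come from the lower-bound instances above. All those instances have $|\mu|\le\sigma$, so $\Delta\le\sigma^2/\omega$. The output of any algorithm is a function of the $Y_{tj}$ and its own randomness. Since $F(\hat x)-\inf F=(\omega\hat x-\mu)^2/(2\omega)$, the two-point bounds applied to $\omega\hat x$ give the claim. ∎
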